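# Limit Laws for $k$-wise Independent Sequences: Beyond the Chebyshev–Markov Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the $n$th partial sum of identically distributed, $k$-wise independent random variables with mean zero and variance one, where $k\ge2$. The optimal moment inequalities bound the asymptotic error of the normal approximation to the distribution function of $S_n/\sqrt n$ by a quantity of order $k^{-1/2}$. We show that these inequalities are tight along subsequences. In contrast, if $S_n/\sqrt n$ converges in law, or if the sequence is strictly stationary, then the largest asymptotic error has order exactly $k^{-3/4}$, whatever the marginal distribution. We characterize the limit laws in each setting through a moment problem for stochastic processes. For $k=2,3$, every law with mean zero and variance at most one is a limit. For $k\ge4$, the limit laws of convergent or stationary sequences have no atoms, so the discrete extremal distributions of the moment problem never occur.

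# 1 Introduction.

Chebyshev and Markov developed their moment inequalities in order to prove the central limit theorem. Their argument applies whenever the first $k$ moments of a normalized sum approach those of the normal law, and so it also covers summands that are only $k$-wise independent. For such summands the central limit theorem can fail. This raises three questions:

1. *Which laws can take the place of the normal law?*
2. *Can a single infinite sequence attain the optimal moment bounds in the limit?*
3. *If it cannot, how large is the true error of the normal approximation?*

To make these precise, we fix an integer $k\ge2$ and a law $F$ on $R$ with mean zero and variance one.

**Definition 1** *A finite or infinite sequence $X_1,X_2,\ldots$ is an $(F,k)$-sequence if every term has law $F$ and any $k$ or fewer terms are independent. We write $S_n=X_1+\cdots+X_n$.*

Mixtures of $(F,k)$-sequences, and concatenations of independent ones, are again $(F,k)$-sequences.

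## The $(F,k)$-Limit Problem.

Find the possible limit laws of $S_n/\sqrt n$, and their largest deviation from the normal distribution function $\Phi$, in three settings:

- convergence along a subsequence;
- convergence along all integers;
- convergence along a subsequence, for a strictly stationary sequence.

The benchmark is the moment bound $\bar P_k(x)$, the supremum of $\mu(-\infty,x]$ over all laws $\mu$ whose first $k$ moments are those of the standard normal law. By the Chebyshev–Markov inequalities and Gauss–Hermite quadrature, $\sup_x(\bar P_k(x)-\Phi(x))$ has order $k^{-1/2}$ (see Akhiezer [1] and [4]).

Bertsimas and Popescu [6, Section 4.2] apply their optimal second order bounds to sums of uncorrelated variables, and observe that the extremal distributions are incompatible with the central limit theorem. These distributions are built separately for each $n$, with no prescribed marginal, which leaves the second question open.

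Several counterexamples to the central limit theorem are known. Janson [13] treats pairwise independence. Pruss [18] treats every $k$, and Bradley and Pruss [8] give a stationary ergodic example for every $k$. Explicit non-normal limits with general marginals appear in [3] for $k=2$ and in [7] for $k=3$. The authors of [7] note that their method appears to give normal limits for $k\ge4$. Related random walks are constructed in [5].

On the quantitative side, Benjamini, Gurel-Gurevich and Peled [4] and Diakonikolas et al. [9] show that the worst error for one long sum of $k$-wise independent signs is $k^{-1/2}$, up to logarithmic factors. To our knowledge, no better order was known for convergent or stationary sequences.

Our results are the following.

1. We characterize the limit laws in all three settings (Theorem 1). None of the three classes depends on $F$.
2. For $k=2,3$, each class consists of all laws with mean zero and variance at most one. For $k\ge4$, the laws in the second and third classes have no atoms, and for these classes every nontrivial bound $\bar P_k(x)$ can be strictly improved (Theorem 2).
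3. Our main result is that in the second and third classes the largest deviation from $\Phi$ has order exactly $k^{-3/4}$, at every fixed point $x$ (Theorem 3).
4. For an arbitrary $(F,k)$-sequence, the error at a fixed point, averaged over $n$, is asymptotically at most $Ck^{-3/4}$. This order is also best possible (Corollary 1).

The exponent $3/4$ has a simple origin. The first $k$ moments determine frequencies up to about $\sqrt k$. Convergence or stationarity lets us replace the indicator of a half-line by the time that a Brownian-like path spends in it. As a function of the endpoint, this occupation time has roughly $3/2$ derivatives, so its undetermined part has size $(\sqrt k)^{-3/2}$.

Section 2 reduces the limit problem to a moment problem. Section 3 separates $k\le3$ from $k\ge4$. Section 4 proves the main result, and Section 5 applies it to sequences. Section 6 lists the questions that remain. Throughout, $C$ and $c$ are positive constants that may change from line to line.

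# 2 A Moment Formulation of The $(F,k)$-Limit Problem.

In this section, we identify the scaling limits of $(F,k)$-sequences. Let $\gamma_d$ be the standard normal law on $R^d$. Let $\mathcal M_k^d$ be the set of laws on $R^d$ whose moments up to order $k$ exist and equal those of $\gamma_d$, and let $\mathcal G_k^d$ be its weak closure.

**Definition 2** *A process $(W(t))_{t\ge0}$ with $W(0)=0$ is $k$-Brownian if, for all $0=t_0<\cdots<t_d$, the vector with coordinates $(W(t_i)-W(t_{i-1}))/\sqrt{t_i-t_{i-1}}$ has its law in $\mathcal G_k^d$.*

Uniform integrability and Fatou's lemma give two rules for a polynomial in finitely many values of such a process:

- **(M1)** If its degree is at most $k-2$, its expectation equals the Brownian one.
- **(M2)** If it is nonnegative and its degree is at most $k$, its expectation is at most the Brownian one.

In particular, $E|W(t)-W(s)|^2\le|t-s|$. Hence $W$ has a measurable version. Moreover, by a diagonal argument over rational times, every sequence of $k$-Brownian processes has a subsequence that converges to a $k$-Brownian process. Convergence of processes always refers to finite dimensional distributions.

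We define three weakly compact classes of laws on $R$:

$$
\begin{aligned}
\mathcal G_k&=\mathcal G_k^1,\\
\mathcal L_k&=\{\mu:\ \text{some $k$-Brownian $W$ has } W(t)/\sqrt t\sim\mu \text{ for all } t>0\},\\
\mathcal S_k&=\{\mu:\ \text{some $k$-Brownian $W$ has } W(t+1)-W(t)\sim\mu \text{ for all } t\ge0\}.
\end{aligned}
$$

All three decrease with $k$, and the first contains the other two.

**Theorem 1** *Let $k\ge2$, and let $F$ have mean zero and variance one.*

**(a)** *A law $\mu$ is a subsequential limit of $S_n/\sqrt n$ for some $(F,k)$-sequence if and only if $\mu\in\mathcal G_k$.*

**(b)** *It is the limit of $S_n/\sqrt n$ for some $(F,k)$-sequence if and only if $\mu\in\mathcal L_k$.*

**(c)** *It is a subsequential limit for some strictly stationary $(F,k)$-sequence if and only if $\mu\in\mathcal S_k$. The sequence can then be chosen ergodic.*

We need three lemmas. The first corrects small errors in the moments.

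**Lemma 1** *Suppose that $\nu_n\to\nu$ weakly on $R^d$, and that the moments of $\nu_n$ up to order $k$ exist and converge to those of $\gamma_d$. Then $\nu$ is a weak limit of laws $h_n\gamma_d\in\mathcal M_k^d$, where each $h_n$ is continuous, bounded, and bounded away from zero. In particular, $\nu\in\mathcal G_k^d$.*

**Proof:** After truncation and smoothing, we may assume that $\nu_n=g_n\gamma_d$, with $g_n$ continuous and compactly supported. Fix a nonzero, continuous, compactly supported $\chi\ge0$.

The Gram matrix of the monomials of degree at most $k$ under $\chi\gamma_d$ is invertible. Hence there are polynomials $p_n$ such that $(g_n+\chi p_n)\gamma_d$ has the required moments and $\|\chi p_n\|_\infty\to0$. With $\delta_n=\|\chi p_n\|_\infty+1/n$, take $h_n=(g_n+\chi p_n+\delta_n)/(1+\delta_n)$. ■

**Lemma 2** *For an $(F,k)$-sequence, put $W_n(t)=S_{\lfloor nt\rfloor}/\sqrt n$. Every subsequence of $(W_n)$ has a further subsequence that converges to a $k$-Brownian process.*

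**Proof:** Since $E|W_n(t)-W_n(s)|^2\le|t-s|+1/n$, convergent subsequences exist. If $F$ has bounded support, the moments of $W_n$ up to order $k$ are those of the independent case, and so converge to the Brownian ones. Lemma 1 then applies.

In general, choose a bounded function $g$ such that $g(X_1)$ has mean zero, variance one, and $E(X_1-g(X_1))^2\le\eta$. By pairwise independence, replacing each $X_i$ by $g(X_i)$ changes $W_n(t)$ by at most $\sqrt{\eta t}$ in $L^2$. Let $\eta\to0$ and use that $\mathcal G_k^d$ is closed. ■

For the converse, let $\rho$ denote the distance between laws obtained by testing against 1-Lipschitz functions bounded by one. We use it for random variables as well.

**Lemma 3** *Let $\zeta$ be a random vector, let $g(\zeta)$ have mean zero and variance one, and let $W$ be $k$-Brownian. For each $N$ there are $k$-wise independent copies $\zeta_1,\ldots,\zeta_N$ of $\zeta$ such that $T_m=\sum_{i\le m}g(\zeta_i)$ satisfies*

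$$
\max_{0\le l\le m\le N}\rho\left(\frac{T_m-T_l}{\sqrt N},\ W\Big(\frac mN\Big)-W\Big(\frac lN\Big)\right)\longrightarrow0\qquad(N\to\infty).\tag{1}
$$

**Proof:** It suffices, for each $\eta>0$, to make the maximum at most $C\eta$ for all large $N$. Fix $d\ge\eta^{-2}$. By Lemma 1, the law of the normalized increments of $W$ on the grid $0,1/d,\ldots,1$ is within $\eta$ of some $h\gamma_d\in\mathcal M_k^d$, with $h$ as in that lemma.

Choose a finite partition of the range of $\zeta$ into cells of positive probability, and a function $\tilde g$ that is constant on cells, such that $\tilde g(\zeta)$ has mean zero, variance one, and $L^2$ distance at most $\eta$ from $g(\zeta)$.

Start with independent $\zeta_i$, and split the indices into $d$ consecutive groups whose sizes differ by at most one. Let $V_N\in R^d$ list the group sums of $y_i=\tilde g(\zeta_i)/\sqrt{N/d}$. Let $\mathcal H_N$ be the span of the functions that depend only on the cells of at most $k$ of the $\zeta_i$. Let $\Pi_N$ be the orthogonal projection onto $\mathcal H_N$. We claim that

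$$
\|\Pi_N(h(V_N)-1)\|_2\to0.\tag{2}
$$

Since $h-1$ is orthogonal to the polynomials of degree at most $k$, it can be approximated in $L^2(\gamma_d)$ by finite combinations $q$ of Hermite polynomials $H_\alpha$ with $|\alpha|>k$. By the central limit theorem and the boundedness of all moments of $V_N$,

$$
\|(h-1-q)(V_N)\|_2\to\|h-1-q\|_{L^2(\gamma_d)}.
$$

It remains to treat a single $H_\alpha$. Within one group, let $e_r$ and $p_r$ be the elementary symmetric polynomials and the power sums of the $y_i$. Newton's identities express $r!\,e_r$ as a fixed polynomial in $p_1,\ldots,p_r$, which equals $H_r(p_1)$ when $p_2=1$ and $p_3=\cdots=p_r=0$. Now $p_2\to1$ and $p_j\to0$ for $j\ge3$, with convergence of all moments. Multiplying over the groups, we find that $H_\alpha(V_N)$ is within $o(1)$ in $L^2$ of a homogeneous multilinear polynomial of degree $|\alpha|$ in the $y_i$. Such a polynomial is orthogonal to $\mathcal H_N$. This proves (2).

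We remove the remaining error by duality, in the spirit of [2] and [16]. Hypercontractivity on finite product spaces [15, Chapter 10] gives $\|v\|_2\le K\|v\|_1$ for $v\in\mathcal H_N$, where $K$ depends only on $k$ and the smallest cell probability. By (2) and the Hahn–Banach theorem, there is a function $u_N$ of the cells, with $\|u_N\|_\infty\to0$, such that

$$
E[u_Nv]=E[(h(V_N)-1)v],\qquad v\in\mathcal H_N.
$$

For large $N$, $D_N=h(V_N)-u_N$ is a probability density, and $E[D_Nv]=E[v]$ on $\mathcal H_N$. Since $D_N$ depends only on the cells, conditioning extends this identity to every bounded function of $k$ of the $\zeta_i$. Under $D_N$, the $\zeta_i$ are therefore $k$-wise independent copies of $\zeta$, while $V_N$ converges in law to $h\gamma_d$.

Finally, replace $\tilde g$ by $g$ and round the times in (1) to the grid. By pairwise independence and (M2), this costs at most $C\eta$ in $L^2$. ■

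**Proof of Theorem 1:** In all three parts, necessity follows from Lemma 2. We prove sufficiency.

**(a)** Let $\xi\sim\mu$ be independent of a Brownian motion $B$, and put $W(t)=B(t)+\min(t,1)(\xi-B(1))$. If $\mu\in\mathcal M_k^1$, then $W$ has Brownian moments up to order $k$. By taking limits, $W$ is $k$-Brownian for every $\mu\in\mathcal G_k$.

Lemma 3, with $\zeta\sim F$ and $g$ the identity, gives finite $(F,k)$-sequences whose normalized totals tend to $\mu$. Concatenate independent ones of rapidly increasing lengths.

**(b)** Apply Lemma 3 in the same way to a process $W$ associated with $\mu\in\mathcal L_k$. We obtain $\varepsilon_N\downarrow0$ and, for each $N$, a block of length $N$ with

$$
\rho(T_m/\sqrt m,\mu)\le\varepsilon_N\sqrt{N/m},\qquad1\le m\le N.\tag{3}
$$

Choose integers $1\le b_1\le b_2\le\cdots$ that tend to infinity so slowly that $2^{b_{j+1}}\varepsilon_{2^{j-2}}\to0$. Put $A_1=1$ and $A_{j+1}=2^{b_j}A_j$. Let $\tau_0=0$, and let $\tau_j$ be uniform on $\{A_j,2A_j,4A_j,\ldots,A_{j+1}/2\}$. Given these points, fill the intervals $(\tau_j,\tau_{j+1}]$ with independent blocks. The result is an $(F,k)$-sequence.

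Let $A_j\le n<A_{j+1}$ with $j\ge2$, and let $(\tau,\tau+N]$ be the interval that contains $n$. Then $\tau\in\{\tau_{j-1},\tau_j\}$, and

$$
2^{j-2}\le n/2\le N\le4^{b_{j+1}}n,\qquad P(\tau\ge2^{-r}n)\le2r/b_{j-1}\quad(r=1,2,\ldots).
$$

Thus $\tau/n\to0$ in probability. Since $S_\tau$ has conditional variance $\tau$, also $S_\tau/\sqrt n\to0$ in probability. When $\tau\le n/2$, (3) shows that the conditional law of $(S_n-S_\tau)/\sqrt{n-\tau}$ is within $2^{b_{j+1}+1}\varepsilon_{2^{j-2}}$ of $\mu$. Hence $S_n/\sqrt n\to\mu$.

**(c)** We use nested blocks and random shifts, as Bradley and Pruss [8] do. Let $W$ be associated with $\mu\in\mathcal S_k$. We construct $(F,k)$-sequences $\zeta^{(r)}$ of lengths $N_r$, starting with $N_0=1$.

Apply Lemma 3 to $\zeta^{(r-1)}$, to its coordinate sum divided by $\sqrt{N_{r-1}}$, and to the process $W(rt)/\sqrt r$. Concatenate the $K_r$ copies that it provides, where $K_r>r^2$ is a multiple of $r$. The result $\zeta^{(r)}$ is an $(F,k)$-sequence, because $k$ coordinates meet at most $k$ copies.

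Put $n_r=N_r/r$. If $K_r$ is large enough, every sum of $n_r$ consecutive coordinates of $\zeta^{(r)}$, divided by $\sqrt{n_r}$, is within $1/r$ of $\mu$. This follows from (1), since aligning the window with the copies costs at most $\sqrt{2r/K_r}$ in $L^2$.

Concatenate independent copies of $\zeta^{(r)}$ and shift by a uniform integer modulo $N_r$. This gives a stationary $(F,k)$-sequence $X^{(r)}$. Any subsequential limit $X$ is also a stationary $(F,k)$-sequence.

For $r'\ge r$, the sequence $X^{(r')}$ is a uniformly shifted concatenation of copies of $\zeta^{(r)}$. Hence its first $n_r$ terms are within $1/r$, in total variation, of a uniformly placed window inside $\zeta^{(r)}$. The same then holds for $X$, so that $\rho(S_{n_r}/\sqrt{n_r},\mu)\le3/r$.

For ergodicity, take a bounded function of $q$ consecutive terms and average its shifts over such a window. Up to $O(q/N_{r-1}+r/K_r)$, the result is an average of at least $K_r/r-1$ bounded, pairwise independent variables, one for each copy of $\zeta^{(r-1)}$ in the window. Their common law does not depend on the position of the window. The variance of the ergodic averages of $X$ therefore tends to zero along $n_r$, and so their limit is constant. ■

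# 3 Tightness of The Moment Bounds.

In this section, we show that the second question of the introduction has a positive answer for $k\le3$ and a negative one for $k\ge4$.

Given a $k$-Brownian $W$, we consider the two processes

$$
Y(s)=e^{-s/2}W(e^s)\qquad\text{and}\qquad Y(s)=W(s+1)-W(s),\qquad0\le s\le1.\tag{4}
$$

Every $\mu\in\mathcal L_k\cup\mathcal S_k$ is the common law of the variables $Y(s)$ in some process of this form.

A bar over a random variable denotes its counterpart when $W$ is Brownian motion. Thus $\bar Y$ is a stationary Gaussian process with variance one and correlation $R(u)=e^{-|u|/2}$ or $R(u)=1-|u|$. In both cases, for $r\le s\le t$,

$$
1-R(t-s)\le t-s,\qquad \operatorname{Var}\big(\bar Y(t)\mid\bar Y(r),\bar Y(s)\big)\ge(t-s)/2.\tag{5}
$$

The second inequality follows by conditioning on the Brownian path up to time $e^s$ or $s+1$, respectively.

**Theorem 2** **(a)** *For $k=2,3$, each of $\mathcal G_k,\mathcal L_k,\mathcal S_k$ is the set of all laws with mean zero and variance at most one.*

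**(b)** *For $k\ge4$, no law in $\mathcal L_k\cup\mathcal S_k$ has an atom. If $\bar P_k(x)<1$, then*

$$
\max_{\mu\in\mathcal L_k\cup\mathcal S_k}\mu(-\infty,x]<\bar P_k(x).
$$

**Proof:** **(a)** Every law in $\mathcal G_2$ has mean zero and variance at most one.

Conversely, we claim that any law $\nu$ on $R^d$ with mean zero and covariance $\Sigma\preceq I$ belongs to $\mathcal G_3^d$. By taking conditional expectations on finite partitions, we may assume that $\nu$ has finite support. Write its third moment tensor as a finite sum $-\sum_iv_i^{\otimes3}$. Give mass $\epsilon$ to the law $N(0,(I-\Sigma)/\epsilon)$, mass $\epsilon$ to each point $\epsilon^{-1/3}v_i$, and the remaining mass to $\nu$. As $\epsilon\to0$, these mixtures satisfy the hypothesis of Lemma 1 with $k=3$, which proves the claim.

Hence every centered process with covariance $\sigma^2\min(s,t)$, where $\sigma\le1$, is 3-Brownian. Let $\mu$ have mean zero and variance $\sigma^2$. The following two processes have this covariance.

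- Let $J$ be the stationary process on $R$ that is resampled from $\mu$ at the times of a Poisson process of rate $1/2$. Then $W(t)=\sqrt t\,J(\log t)$ shows that $\mu\in\mathcal L_3$.
- Let $\xi_j\sim\mu$, and let $U$ be uniform on $[0,1)$, all independent. Then $W(t)=\sum_{1\le j\le t+U}\xi_j$ shows that $\mu\in\mathcal S_3$.

**(b)** Let $Y$ be as in (4), with $Y(s)\sim\mu$ for all $s$. For any $x$ and $\delta>0$,

$$
P(Y(0)=x,\ Y(s)\ne x)\le2s/\delta^2+\mu\{y:0<|y-x|\le\delta\}.
$$

Thus, for fixed $m$, the event $\{Y(0)=Y(s)=\cdots=Y(ms)=x\}$ has probability tending to $\mu\{x\}$ as $s\to0$.

Put $\Delta_j=(Y(js)-Y((j-1)s))/\sqrt{2-2R(s)}$. The nonnegative quartic

$$
\Big(\frac1m\sum_{j=1}^m\Delta_j^2-1\Big)^2
$$

equals one on this event. The $\bar\Delta_j$ converge to independent standard normal variables, so the Brownian expectation of the quartic tends to $2/m$. By (M2), $\mu\{x\}\le2/m$ for every $m$.

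For the last statement we use strong duality (Isii [12]; see [6, Theorem 2]). The normal moments are interior to the set of feasible moments. Hence there is a polynomial $g\ge1_{(-\infty,x]}$ of degree at most $k$ with $\int g\,d\gamma_1=\bar P_k(x)$. By (M2),

$$
\mu(-\infty,x]\le\int g\,d\mu\le\bar P_k(x).
$$

If $\bar P_k(x)<1$, then $g$ is not constant, and equality would confine $\mu$ to the finite set where $g\in\{0,1\}$. This is impossible. The maximum in the theorem exists by compactness and upper semicontinuity. ■

**Remark:** O'Brien and Vervaat [14] prove a related restriction on atoms for processes that are self-similar and also have stationary increments.

# 4 The Optimal Order of The Error.

In this section, we determine how far the laws in $\mathcal L_k$ and $\mathcal S_k$ can be from the normal law.

**Theorem 3** *There are an absolute constant $C$ and, for each $x\in R$, a constant $c(x)>0$ with the following properties. Let $k\ge2$, and let $\mathcal C$ be either $\mathcal L_k$ or $\mathcal S_k$.*

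**(a)** *Every $\mu\in\mathcal C$ satisfies $\sup_x|\mu(-\infty,x]-\Phi(x)|\le Ck^{-3/4}$.*

**(b)** *For every $x$, some atomless $\mu\in\mathcal C$ satisfies $\mu(-\infty,x]\ge\Phi(x)+c(x)k^{-3/4}$.*

It suffices to treat large $k$. For (a) we can enlarge $C$, and for (b) we use that the classes decrease with $k$. We put $\kappa=\sqrt k/100$.

## 4.1 The Upper Bound.

Part (a) is a special case of the following statement.

**Proposition 1** *Let $W$ be $k$-Brownian, and let $Y$ be either process in (4). For every $x$,*

$$
\int_0^1|P(Y(s)\le x)-\Phi(x)|\,ds\le Ck^{-3/4}.
$$

*The same bound holds with $P(Y(s)<x)$.*

We begin with the familiar fact that moments control low frequencies (see, for example, [10] and [11]).

**Lemma 4** *Let $\ell$ be a linear function, and $Z$ an affine function, of finitely many values of $W$. If $\|\bar\ell\|_2\le10\kappa$, then*

$$
\big|E[(1+Z^2)e^{i\ell}]-E[(1+\bar Z^2)e^{i\bar\ell}]\big|\le Ce^{-k}(1+E\bar Z^2).\tag{6}
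$$

*Consequently, if $\|\bar\ell\|_2=1$, then*

$$
\int_{|\omega|\le10\kappa}\big|Ee^{i\omega\ell}-e^{-\omega^2/2}\big|\frac{d\omega}{|\omega|}\le Ce^{-k/3}.\tag{7}
$$

**Proof:** Let $r$ be the even number in $\{k-5,k-4\}$. Expand $e^{i\ell}$ to order $r-1$, with remainder at most $\ell^r/r!$. By (M1) and the Cauchy–Schwarz inequality, the left side of (6) is at most $2\|1+\bar Z^2\|_2\|\bar\ell^{\,r}\|_2/r!$.

Put $\sigma=\|\bar\ell\|_2$, so that $\sigma^2\le k/100$. Since $E\bar\ell^{\,2r}\le(2\sigma^2)^rr!$ and $r\ge k/2$,

$$
\|\bar\ell^{\,r}\|_2/r!\le(2e\sigma^2/r)^{r/2}\le e^{-r}.
$$

This gives (6). The difference in (7) is at most $\min(Ce^{-k},2|\omega|)\le Ce^{-k/2}|\omega|^{1/2}$, and we integrate. ■

The next lemma is the main step. The moments do not control a function $f(Y(s))$ whose frequencies lie in a narrow band far from zero. They do control $f(Y(s))$ times the complex conjugate of $f(Y(t))$, provided that $s$ and $t$ are close.

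**Lemma 5** *Let $|x|\le\kappa$, and let $l$ be an integer with $2\le|l|\le2\sqrt\kappa$. Let $a$ be smooth and supported in $[l-1,l+1]$, with derivatives of orders $0$ to $4$ bounded by one. Then $f(y)=\int a(u)e^{i\kappa u(y-x)}du$ satisfies*

$$
\int_0^1|Ef(Y(s))|\,ds\le C\kappa^{-3/2}|l|^{-1/2}.
$$

**Proof:** Divide $[0,1]$ into intervals of length $H=l^{-2}$, and fix one of them, $I=[r,r+H]$. Choose a measurable $\theta(s)$ of modulus one with $\theta(s)Ef(Y(s))=|Ef(Y(s))|$. Put

$$
A=\frac1H\int_I\theta(s)f(Y(s))\,ds,\qquad Z=l\,(Y(r)-x).
$$

The average of $|Ef(Y(s))|$ over $I$ equals $EA$, and

$$
(EA)^2\le E\Big[\frac1{1+Z^2}\Big]\cdot E\big[(1+Z^2)|A|^2\big].\tag{8}
$$

For the first factor, use $(1+z^2)^{-1}=\frac12\int e^{-|u|}e^{iuz}du$, and apply (6) for $|u|\le10\kappa/|l|$. This gives

$$
E\Big[\frac1{1+Z^2}\Big]\le\frac12\int e^{-l^2u^2/2}du+Ce^{-k}+e^{-10\kappa/|l|}\le\frac C{|l|}.\tag{9}
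$$

For the second factor, expand $|A|^2$ as an integral, of total mass at most 4, of exponentials $e^{i\ell}$. Here $\ell=\kappa(uY(s)-vY(t))$, with $s,t\in I$ and $u,v\in[l-1,l+1]$. By (5),

$$
\|\bar\ell\|_2\le\kappa\big(|u-v|+|v|\sqrt{2H}\big)\le5\kappa.
$$

By (6), we may therefore replace $Y$ by $\bar Y$ at a cost of $Ce^{-k}\kappa^3$.

It remains to estimate the Gaussian expression. For $r\le s\le t$, (5) and $|l|-1\ge|l|/2$ give

$$
\big|E[f(\bar Y(t))\mid\bar Y(r),\bar Y(s)]\big|\le2e^{-\kappa^2l^2(t-s)/16}.\tag{10}
$$

For $s\in I$, write $R=R(s-r)$, so that $1-R\le l^{-2}$. Then

$$
E[1+\bar Z^2\mid\bar Y(s)=y]=1+l^2\big((Ry-x)^2+1-R^2\big)\le3+2y^2+2\kappa^2(y-x)^2.
$$

Integration by parts gives $|f(y)|\le C(1+\kappa^2(y-x)^2)^{-2}$. Since $(1+y^2)e^{-y^2/2}$ is bounded, we obtain

$$
E\big[(1+\bar Z^2)|f(\bar Y(s))|\big]\le C/\kappa.\tag{11}
$$

Combining (10) and (11),

$$
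E\big[(1+\bar Z^2)|\bar A|^2\big]\le\frac C{\kappa H^2}\int_I\int_Ie^{-\kappa^2l^2|t-s|/16}\,ds\,dt\le\frac C{\kappa^3}.
$$

With (8) and (9), this gives $EA\le C\kappa^{-3/2}|l|^{-1/2}$. We now average over the intervals. ■

**Proof of Proposition 1:** For $|x|>\kappa$, Chebyshev's inequality bounds the integrand by $\kappa^{-2}$. Assume that $|x|\le\kappa$.

We first enclose the indicator between functions of bounded frequency. Fix an even Schwartz probability density $\beta$ whose Fourier transform is supported in $[-1,1]$, and put $b(z)=\int_z^\infty\beta$. Let $\beta_1$ be the convolution of $\beta$ with $z\mapsto b((|z|-1)_+)$, divided by $\int_{-1}^1\beta$. Then $\beta_1(z)\ge b(|z|)$, and $\hat\beta_1$ is smooth and supported in $[-1,1]$.

With $T=\kappa^{3/2}$, the functions

$$
g_\pm(y)=b(T(y-x))\pm\beta_1(T(y-x))
$$

satisfy $g_-\le1_{(-\infty,x)}\le1_{(-\infty,x]}\le g_+$ and $\int(g_+-g_-)\,d\gamma_1\le C/T$. It therefore suffices to prove that

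$$
\int_0^1\big|Eg_\pm(Y(s))-Eg_\pm(\bar Y(s))\big|\,ds\le C\kappa^{-3/2}.\tag{12}
$$

Put $\Lambda_\pm(w)=i\hat\beta(w)\pm w\hat\beta_1(w)$. Fourier inversion gives

$$
g_\pm(y)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int\Lambda_\pm(u/\sqrt\kappa)\,e^{i\kappa u(y-x)}\frac{du}u.
$$

Insert a smooth partition of unity $\sum_l\chi(u-l)=1$, where $l$ runs over the integers and $\chi$ is supported in $[-1,1]$.

By (7), the terms with $|l|\le1$ contribute at most $Ce^{-k/3}$ to (12). The terms with $|l|>\sqrt\kappa+1$ vanish. Each remaining term is $C/|l|$ times a function of the form in Lemma 5. That lemma applies to both $Y$ and $\bar Y$, so these terms contribute at most

$$
C\kappa^{-3/2}\sum_{|l|\ge2}|l|^{-3/2}\le C\kappa^{-3/2}.
$$

This proves (12). ■

## 4.2 Processes That Attain The Optimal Order.

We change the law of a single Brownian increment, conditionally on the increments outside its interval, while keeping its first $k$ moments. By duality, the gain is the $L^1$ distance of an occupation time from the polynomials. The estimate below rests on the classical second order behavior of Brownian additive functionals [17], and we prove what we need directly.

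**Lemma 6** *Let $\xi$ be standard normal and independent of a $\sigma$-field $\mathcal R$. Let $B$ be an $\mathcal R$-measurable Brownian motion on $[0,1]$. Let $U$ be $\mathcal R$-measurable, possibly dependent on $B$, with $EU^2\le K$. Let $\sigma>0$ and $m,w\in C^1[0,1]$, with $w>0$, and put*

$$
G(y)=\int_0^1w(t)\,1\{y\le U+\sigma B(t)+m(t)\}\,dt.
$$

*For $k\ge k_0$ there is a variable $h$, measurable with respect to $\xi$ and $\mathcal R$, such that*

$$
|h|\le1,\qquad E[h\xi^j\mid\mathcal R]=0\quad(0\le j\le k),\qquad E[hG(\xi)]\ge ck^{-3/4}.
$$

*The constants $c$ and $k_0$ depend only on $K,\sigma,m,w$.*

**Proof:** Let $\lambda=4\sqrt k$ and $V(t)=\sigma B(t)+m(t)$, and let $\varphi$ be the standard normal density. Fix a real Schwartz function $\Theta$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$, normalized so that $\|\Theta'''\|_1=1$. Put $\psi(z)=\lambda\Theta'''(\lambda z)$. Then

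$$
(\psi*G)(U+y)=-J(y),\qquad\text{where}\quad J(y)=\int_0^1w(t)\,\Theta''(\lambda(y-V(t)))\,dt.
$$

*Step 1: the size of $J$.* Let $|y|\le1$. For $s<t$, the density of $(V(s),V(t))$ is at most $C/\sqrt{s(t-s)}$. Hence, for integrable $\phi\ge0$,

$$
E\Big(\int_0^1\phi(\lambda(y-V(t)))\,dt\Big)^2\le C\|\phi\|_1^2\,\lambda^{-2}.\tag{13}
$$

Apply Itô's formula to $w(t)\Theta(\lambda(y-V(t)))$. Suppressing the argument of $\Theta$, we get

$$
\tfrac12\sigma^2\lambda^2J(y)=\sigma\lambda M+[w\Theta]_0^1-\int_0^1w'\Theta\,dt+\lambda\int_0^1wm'\Theta'\,dt,\qquad M=\int_0^1w\Theta'\,dB.
$$

By (13) and the boundedness of $\Theta$, the last three terms are bounded in $L^2$, uniformly in $\lambda$.

For $t\in[1/2,1]$, the density of $V(t)$ is bounded below on $[-2,2]$, so $EM^2\ge c/\lambda$. The Burkholder–Davis–Gundy inequality and (13) give $EM^4\le C/\lambda^2$. By Hölder's inequality,

$$
E|M|\ge(EM^2)^{3/2}(EM^4)^{-1/2}\ge c\lambda^{-1/2}.
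$$

For large $k$, and uniformly in $|y|\le1$, it follows that

$$
E|J(y)|\ge c\lambda^{-3/2},\qquad\|J(y)\|_2\le C\lambda^{-3/2}.
$$

By the Cauchy–Schwarz inequality, $E[|J(y)|;\,|U|>L]\le C\lambda^{-3/2}\sqrt K/L$. Taking a large constant $L$ and $I=[-L-1,L+1]$, we obtain

$$
E\|\psi*G\|_{L^1(I)}\ge c\lambda^{-3/2}.\tag{14}
$$

*Step 2: inserting the normal density.* Since $\int z\psi(z)\,dz=0$, Taylor's formula gives

$$
(\psi*(G\varphi))(y)-\varphi(y)(\psi*G)(y)=-\varphi'(y)\int z\psi(z)\big(G(y-z)-G(y)\big)\,dz+O(\lambda^{-2}).
$$

The function $G$ is monotone and bounded, so $\int|G(y-z)-G(y)|\,dy\le C|z|$. The right side is therefore $O(\lambda^{-2})$ in $L^1(I)$. As $\varphi$ is bounded below on $I$, (14) yields

$$
E\|\psi*(G\varphi)\|_{L^1(I)}\ge c\lambda^{-3/2}.\tag{15}
$$

*Step 3: the distance from the polynomials.* Fix a realization of $G$, and let $p$ be a best approximation to it in $L^1(\gamma_1)$ among polynomials of degree at most $k$. Comparison with zero gives $\|p\|_{L^1(\gamma_1)}\le C$. Gaussian hypercontractivity [15, Chapter 11] gives

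$$
\|p\|_{L^2(\gamma_1)}\le3^k\|p\|_{L^1(\gamma_1)}\le C3^k.
$$

Expanding $p$ in Hermite polynomials,

$$
|\widehat{p\varphi}(\omega)|^2\le C9^ke^{-\omega^2}\sum_{j\le k}\frac{\omega^{2j}}{j!}\le C18^ke^{-\omega^2/2}.
$$

Since $\hat\psi$ is supported where $4\sqrt k\le|\omega|\le8\sqrt k$, we get $\|\psi*(p\varphi)\|_\infty\le Ce^{-k}$. Using $\|\psi\|_1=1$,

$$
\|G-p\|_{L^1(\gamma_1)}\ge\|\psi*(G\varphi)\|_{L^1(I)}-Ce^{-k}.
$$

By (15), the variable $G(\xi)$ has $L^1$ distance at least $c\lambda^{-3/2}$ from the space of sums $\sum_{j\le k}c_j\xi^j$ with bounded $\mathcal R$-measurable coefficients. The Hahn–Banach theorem now provides $h$. ■

**Proof of Theorem 3(b):** Constants may now depend on $x$. We describe a change of measure and then use it twice.

Let $W$ have Brownian moments up to order $k$, and suppose that it continues after time $b$ as an independent Brownian motion. Put $\xi=W(b+1)-W(b)$, and let $\mathcal R$ be generated by the increments outside $(b,b+1)$. The bridge on $[b,b+1]$, the variable $\xi$, and $\mathcal R$ are independent. Multiply the probability measure by $1+h$, with $h$ from Lemma 6. This has three properties.

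1. Events in $\mathcal R$ keep their probabilities.
2. Moments up to order $k$ are unchanged. Indeed, a monomial of degree at most $k$ in the values of $W$ is a polynomial of degree at most $k$ in $\xi$, whose coefficients depend only on $\mathcal R$ and the bridge.
3. Let $D$ be the increment over a subinterval of $[b,b+1]$ of length $\theta$, and let $U'$ be $\mathcal R$-measurable. Then $P(D\le U')$ changes by at most $\theta^{(k+1)/2}$.

To see the third property, condition on $\mathcal R$. The Hermite expansion of $h$ in $\xi$ has only degrees above $k$, and $E[H_j(\xi)\mid D]=\theta^{j/2}H_j(D/\sqrt\theta)$. Hence $E[h\mid D,\mathcal R]$ has $L^2$ norm at most $\theta^{(k+1)/2}$. We also note that $\int_0^1\theta^{(k+1)/2}d\theta\le2/k$.

**The class $\mathcal S_k$.** Take Brownian motion on $[0,5]$ and $b=2$. For $0\le t\le1$, the event $W(t+3)-W(t+1)\le x\sqrt2$ is the event $\xi\le U+\sqrt2B(t)$, where

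$$
U=x\sqrt2-W(2)+W(1),\qquad\sqrt2B(t)=W(1+t)-W(1)-W(3+t)+W(3).
$$

Change the measure using Lemma 6 with $w=1$ and $m=0$. Join independent copies of the resulting path end to end, to obtain a process $\tilde W$ on $[0,\infty)$. It has Brownian moments up to order $k$.

Consider the increments of $\tilde W$ over $[t,t+2]$. Lemma 6 covers $t\in[1,2]$, and property 3 covers $t\in[0,1]\cup[2,3]$. For $t\in[3,5]$, the increment is exactly normal by property 1. Therefore

$$
\int_0^5\Big[P\big(\tilde W(t+2)-\tilde W(t)\le x\sqrt2\big)-\Phi(x)\Big]dt\ge ck^{-3/4}-\frac4k.
$$

Let $\tau$ be independent and uniform on $[0,5]$. The process $(\tilde W(\tau+2t)-\tilde W(\tau))/\sqrt2$ is $k$-Brownian and has stationary increments. Its law at time one is the required member of $\mathcal S_k$.

**The class $\mathcal L_k$.** We construct $W$ successively on the intervals $[0,3^j]$, starting from Brownian motion on $[0,1]$. By Brownian scaling, it suffices to describe the step from $[0,1]$ to $[0,3]$.

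Suppose that $W$ has Brownian moments up to order $k$ on $[0,1]$, and continue it by an independent Brownian motion. For $t>1$, Fourier inversion and (7) give

$$
|P(W(t)\le x\sqrt t)-\Phi(x)|\le Ce^{-k/3}+C\int_{10\kappa}^\infty e^{-(t-1)\omega^2/2}\frac{d\omega}\omega.
$$

The integral of the right side over $1<t\le3$ is at most $C/k$.

Now take $b=1$. For $0\le t\le1$, the event $W(2+t)\le x\sqrt{2+t}$ has the form in Lemma 6, with

$$
U=-W(1),\qquad\sigma=1,\qquad B(t)=W(2)-W(2+t),\qquad m(t)=x\sqrt{2+t}.
$$

Change the measure using $w(t)=1/(2+t)$. The law on $[0,1]$ is unchanged, and property 3 controls the times in $[1,2]$. Since $EU^2=1$, the constants are the same at every step. We obtain a process on $[0,\infty)$, with Brownian moments up to order $k$, such that

$$
\int_{3^j}^{3^{j+1}}\big[P(W(t)\le x\sqrt t)-\Phi(x)\big]\frac{dt}t\ge ck^{-3/4}-\frac Ck,\qquad j\ge0.\tag{16}
$$

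Let $\log_3\tau_N$ be independent of $W$ and uniform on $[0,N]$, and put $W^N(t)=W(\tau_Nt)/\sqrt{\tau_N}$. These processes are $k$-Brownian. For each $t>0$, the laws of $W^N(t)/\sqrt t$ and $W^N(1)$ differ by at most $|\log_3t|/N$ in total variation.

A subsequential limit of $W^N$ therefore defines a law $\mu\in\mathcal L_k$. Since $(-\infty,x]$ is closed, (16) gives $\mu(-\infty,x]\ge\Phi(x)+ck^{-3/4}$ for large $k$.

In both cases, the law is atomless by Theorem 2(b). ■

# 5 Applications.

In this section, we return from processes to sequences.

## 5.1 The Normal Approximation for $k$-wise Independent Sequences.

Write $\delta_n(x)=|P(S_n\le x\sqrt n)-\Phi(x)|$.

**Corollary 1** *Let $k\ge2$, and let $F$ have mean zero and variance one. The following hold with an absolute constant $C$, and with $c(x)$ as in Theorem 3.*

**(a)** *If an $(F,k)$-sequence is strictly stationary, or if $S_n/\sqrt n$ converges in law, then*

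$$
\limsup_{n\to\infty}\ \sup_x\delta_n(x)\le Ck^{-3/4}.
$$

**(b)** *For every $(F,k)$-sequence and every $x$,*

$$
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\delta_n(x)\le Ck^{-3/4}.
$$

**(c)** *For every $x$, some strictly stationary ergodic $(F,k)$-sequence has $\limsup_n\delta_n(x)\ge c(x)k^{-3/4}$. There is also an $(F,k)$-sequence for which $S_n/\sqrt n$ converges in law and $\lim_n\delta_n(x)\ge c(x)k^{-3/4}$.*

**Proof:** Parts (a) and (c) follow from Theorems 1 and 3, the tightness of $S_n/\sqrt n$, and the continuity of $\Phi$.

For (b), take any subsequence along which $W_n$ converges to a process $W$, as in Lemma 2. Put $Y(s)=e^{-s/2}W(e^s)$. Along this subsequence,

$$
\limsup\delta_{\lfloor ne^s\rfloor}(x)\le|P(Y(s)\le x)-\Phi(x)|+|P(Y(s)<x)-\Phi(x)|.
$$

Also,

$$
\frac1n\sum_{n\le j<2n}\delta_j(x)\le2\int_0^1\delta_{\lfloor ne^s\rfloor}(x)\,ds.
$$

By Fatou's lemma and Proposition 1, the left side has upper limit at most $Ck^{-3/4}$. Summing over dyadic ranges proves (b). ■

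## 5.2 Uncorrelated Random Variables.

For $t>0$, Bertsimas and Popescu [6] obtain the tight bound $P(S_n\ge t\sqrt n)\le1/(1+t^2)$ for standardized uncorrelated summands. Theorems 1 and 2 show that it remains tight for a single infinite sequence, even if the sequence is 3-wise independent, has a prescribed marginal, and has convergent normalized sums.

Indeed, for $t'>t$, consider the law with mass $1/(1+t'^2)$ at $t'$ and the remaining mass at $-1/t'$. It belongs to $\mathcal L_3$. The corresponding $(F,3)$-sequence has $P(S_n\ge t\sqrt n)\to1/(1+t'^2)$, and $t'$ can be taken arbitrarily close to $t$.

# 6 Concluding Remarks.

The moment bounds treat one sum at a time, whereas convergence or stationarity forces many strongly correlated sums to share one law. We have shown that this requirement costs nothing for $k\le3$ and excludes all atoms for $k\ge4$. For large $k$, it reduces the worst asymptotic error from order $k^{-1/2}$ to order $k^{-3/4}$.

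Three questions remain. For $k\ge4$, our description of $\mathcal L_k$ and $\mathcal S_k$ is in terms of processes, and we have no closed form for the optimal bounds. We have not determined the best constants in Theorem 3. Finally, the lower bounds for convergent and for stationary sequences come from different constructions, and we do not know the optimal order when both properties are imposed together.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem.* Hafner, New York, 1965.

[2] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 40:1–27, 2011.

[3] B. Avanzi, G. Boglioni Beaulieu, P. Lafaye de Micheaux, F. Ouimet, and B. Wong. A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables. *Journal of Mathematical Analysis and Applications*, 499:124982, 2021.

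[4] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[5] I. Benjamini, G. Kozma, and D. Romik. Random walks with k-wise independent increments. *Electronic Communications in Probability*, 11:100–107, 2006.

[6] D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. Sloan Working Paper 4025, MIT, 1998.

[7] G. Boglioni Beaulieu, P. Lafaye de Micheaux, and F. Ouimet. Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. *Dependence Modeling*, 9:424–438, 2021.

[8] R. C. Bradley and A. R. Pruss. A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications*, 119:3300–3318, 2009.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39:3441–3462, 2010.

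[10] I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *Proceedings of FOCS*, 2010.

[11] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

[12] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1963.

[13] S. Janson. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, 23:439–448, 1988.

[14] G. L. O'Brien and W. Vervaat. Marginal distributions of self-similar processes with stationary increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 64:129–138, 1983.

[15] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[16] R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. In *Proceedings of APPROX/RANDOM*, 2018.

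[17] G. C. Papanicolaou, D. W. Stroock, and S. R. S. Varadhan. Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*, Duke University, 1977.

[18] A. R. Pruss. A bounded N-tuplewise independent and identically distributed counterexample to the CLT. *Probability Theory and Related Fields*, 111:323–332, 1998.
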